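# Standard models and program verification: the exact strength of many-sorted hybrid modal logic over a stack machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the many-sorted hybrid modal logic of Leuştean, Moangă and Şerbănuţă, programs are worlds and can be quantified over. We determine what this logic proves about the standard models of dynamic logic, when the program constructors are functional and Segerberg's axioms are taken for program terms. Consider a specification of a machine that has a stack and whose states are all reached by deterministic commands. Neither the specification nor the assertion to be proved may quantify over programs, but derivations may. We prove that: (a) an assertion is derivable if and only if $\mathsf{ACA}_0$ proves that it holds in the countable standard models of some finite part of the specification; and (b) for a finite specification, an assertion holds in all standard models if and only if it is derivable by induction along some primitive recursive well-founded relation. No arithmetic or expressiveness is assumed of the data. For an SMC-like machine with progress axioms, both results hold for first-order dynamic formulas over arbitrary data, without reachability axioms. This logic proves a Hoare triple that is not provable in Hoare logic, in finitary first-order dynamic logic, or from the same operational axioms when programs are not worlds.

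## 1 Introduction

Leuştean, Moangă and Şerbănuţă [14] proposed to verify programs by writing the transition rules of a machine, such as Plotkin's SMC machine [17], as axioms of a many-sorted hybrid modal logic. Loops are handled by Segerberg's axioms for propositional dynamic logic. Programs form a sort of worlds, so the binder ranges over them.

In the Henkin models of this logic, iteration need not be reflexive transitive closure. Completeness with respect to the *standard* models, in which it is, is left open in [14]. So is the effect of allowing the satisfaction operator only on nominals. Behind both lies one question: which properties of programs does the logic prove?

No effective system proves all the valid ones, since validity in first-order dynamic logic is $\Pi^1_1$-complete [11]. The classical substitutes, due to Cook [7] and Harel [11], fix a sufficiently expressive data structure and take its whole first-order theory as axioms. They do not say what follows from given axioms about arbitrary data.

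We answer the question for machines that have a stack and whose states are all reached by deterministic commands (Definition 3.8). Let $\Gamma$ be a finite specification of such a machine, and let $\varphi$ be an assertion, that is, a formula that mentions only explicit programs. Then
$$\varphi\text{ is derivable from }\Gamma\quad\Longleftrightarrow\quad \mathsf{ACA}_0\vdash\text{“}\varphi\text{ holds in every countable standard model of }\Gamma\text{”}.$$
The theory $\mathsf{ACA}_0$ is conservative over Peano arithmetic $\mathsf{PA}$ and contains much of countable mathematics, including König's lemma and Ramsey's theorem for each fixed exponent [19]. Any argument about the machine by these means can therefore be replaced by a derivation whose only induction principle is the one for loops. Adding transfinite induction gives all the valid assertions.

The specification need not mention numbers or sequences. The idea is that the programs supply them. The stack provides addresses, a sequence of pops selects an address, and nondeterministic choice adds an entry to a table. A forcing argument then shows that the states of each Henkin model form a standard structure inside some model of $\mathsf{ACA}_0$.

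The axioms in [14] are presented as incomplete, and we adjust them in three ways. Constructors are declared functional. Segerberg's axioms are restricted to program terms, since otherwise they are inconsistent (Remark 2.6). Each transition rule also asserts that its transition exists, since otherwise our result fails even for Hoare triples (Theorem 4.4).

Section 2 recalls the logic. Section 3 proves the general theorems. Section 4 treats an SMC-like language and compares its logic with Hoare logic and dynamic logic. Related work is discussed in Section 5.

## 2 Preliminaries: the logic and its dynamic extensions

Fix a countable many-sorted signature with constant nominals. Each sort has countably infinitely many nominals and state variables. The formulas of sort $s$ are
$$\varphi_s::= j\mid x\mid\neg\varphi_s\mid\varphi_s\vee\varphi_s\mid\sigma(\varphi_{s_1},\dots,\varphi_{s_n})\mid @_k\varphi_t\mid\forall y\,\varphi_s .$$
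Here $\sigma:s_1\cdots s_n\to s$, the symbols $j,k$ are nominals or constant nominals of sorts $s,t$, the variable $x$ has sort $s$, and $y$ has any sort. We regard propositional variables as nullary operators. *State symbols* are nominals, constant nominals and state variables.

A model has nonempty sets of worlds $W_s$ and relations $R_\sigma\subseteq W_s\times W_{s_1}\times\dots\times W_{s_n}$. A state symbol is true exactly at the world it denotes. The formula $\sigma(\bar\varphi)$ is true at $w$ if $R_\sigma ww_1\dots w_n$ for some worlds $w_i$ satisfying $\varphi_i$. The formula $@_k\varphi$ says that $\varphi$ is true at the world denoted by $k$, and $\forall y$ varies the value of $y$. A model is *named* if each world is denoted by a nominal or constant nominal.

Put $\sigma^\Box(\bar\varphi):=\neg\sigma(\neg\varphi_1,\dots,\neg\varphi_n)$. The system $\mathcal H(@,\forall)$ of [14] has the propositional tautologies and the following axioms.

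| Name | Axiom |
|---|---|
| $(K_\sigma)$ | $\sigma^\Box(\dots,\varphi\to\psi,\dots)\to(\sigma^\Box(\dots,\varphi,\dots)\to\sigma^\Box(\dots,\psi,\dots))$ |
| $(Dual)$ | $\sigma(\bar\varphi)\leftrightarrow\neg\sigma^\Box(\neg\varphi_1,\dots,\neg\varphi_n)$ |
| $(K@)$ | $@_j(\varphi\to\psi)\to(@_j\varphi\to@_j\psi)$ |
| $(SelfDual)$, $(Ref)$ | $@_j\varphi\leftrightarrow\neg@_j\neg\varphi$, $\quad @_jj$ |
| $(Agree)$, $(Intro)$ | $@_k@_j\varphi\leftrightarrow@_j\varphi$, $\quad j\to(\varphi\leftrightarrow@_j\varphi)$ |
| $(Back)$ | $\sigma(\dots,@_j\psi,\dots)\to@_j\psi$ |
| $(Q1)$ | $\forall x(\varphi\to\psi)\to(\varphi\to\forall x\psi)$, with $x$ not free in $\varphi$ |
| $(Q2)$ | $\forall x\varphi\to\varphi[y/x]$, with $y$ substitutable for $x$ |
| $(Name)$, $(Nom\,x)$ | $\exists x\,x$, $\quad @_kx\wedge@_jx\to@_kj$ |
| $(Barcan)$ | $\forall x\,\sigma^\Box(\dots,\varphi,\dots)\to\sigma^\Box(\dots,\forall x\varphi,\dots)$, with $x$ not free in the other arguments |
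| $(Barcan@)$ | $\forall x@_j\varphi\to@_j\forall x\varphi$ |

The rules are modus ponens and the following.

- From $\varphi$ infer $\sigma^\Box(\dots,\varphi,\dots)$, $@_j\varphi$ and $\forall x\varphi$. These are $(UG)$, $(Gen@)$ and $(Gen)$.
- From $@_j\varphi$ in one sort infer it in any other.
- $(Name@)$: from $@_k\varphi$ infer $\varphi$.
- $(Paste)$: from $@_j\sigma(\dots,k,\dots)\wedge@_k\varphi\to\psi$ infer $@_j\sigma(\dots,\varphi,\dots)\to\psi$.

In the last two rules, $k$ is a non-constant nominal that does not occur in the conclusion.

The system $\mathcal H(@,\forall)+\Lambda$ has as further axioms all results of substituting nominals or constant nominals for nominals in members of $\Lambda$. A formula *holds* in a model if it is true at all worlds of its sort, for all values of the nominals and state variables. The rules preserve this property.

**Definition 2.1 (Weak models).** A *weak model* is a model together with sets $D_s\supseteq W_s$ over which the state variables range. A variable whose value lies outside $W_s$ is true nowhere. It is a weak model *of* a system if every theorem is true at every world of its sort under every assignment.

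**Lemma 2.2 (Henkin Lemma).** *If $\varphi$ is not a theorem of $\mathcal H(@,\forall)+\Lambda$, then $\varphi$ is false at some world, under some assignment, in a countable named weak model of this system.*

*Proof.* For a fresh nominal $j_0$, the formula $\neg@_{j_0}\varphi$ is consistent by $(Name@)$. Extend it to a maximal consistent set $\Theta$ by enumerating the formulas of its sort. At each stage only finitely many formulas have been chosen, so fresh symbols are available. We add two kinds of witnesses.

With $@_j\sigma(\psi_1,\dots,\psi_n)$ we add $@_j\sigma(k_1,\dots,k_n)$ and all $@_{k_i}\psi_i$, for fresh nominals $k_i$. This is consistent by $n$ uses of $(Paste)$.

With $\neg@_j\forall x\psi$ we add $\neg@_j\psi[y/x]$, for a fresh *state variable* $y$. If this were inconsistent, then $\vdash\chi\to@_j\psi[y/x]$, where $\chi$ is the conjunction of the formulas already chosen. Then $(Gen)$, $(Q1)$, $(Barcan@)$ and renaming of the bound variable would give $\vdash\chi\to@_j\forall x\psi$, making $\chi$ inconsistent.

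Form the Henkin model as in [14]. Its worlds are the classes $|j|=\{k:@_jk\in\Theta\}$, and $R_\sigma|j||k_1|\dots|k_n|$ means $@_j\sigma(\bar k)\in\Theta$. For $y$ of sort $t$, put $g(y)=|j|$ if $@_jy\in\Theta$; this is unambiguous by $(Nom\,x)$. If there is no such $j$, let $g(y)$ be a new element $*_t$. Let $D_t$ be the set of values of $g$ in sort $t$. By $(Name)$ and the second kind of witness, $W_t\subseteq D_t$.

By induction on length, $\psi$ is true at $|j|$ under $g$ if and only if $@_j\psi\in\Theta$. Except for the binder, the cases are those of the Truth Lemma of [14]. If $@_j\forall x\psi\notin\Theta$, its witness refutes $\forall x\psi$. If $@_j\forall x\psi\in\Theta$, take any element $g(y)$ of the range of $x$ and rename bound variables so that $y$ is substitutable. By $(Q2)$ we have $@_j\psi[y/x]\in\Theta$, so $\psi$ is true for this value of $x$.

Finally, if $\psi$ is a theorem and $\forall\bar x\psi$ is its universal closure, then $@_j\forall\bar x\psi\in\Theta$ for every $j$ of the sort of $\psi$. ∎

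**Remark 2.3.** The extra elements cannot be omitted, so we cannot quote the frame completeness statement of [14] for the binder. The axiom $j$ defines the frames with one world, where $\forall x\,x$ holds. But a weak model with one world and one extra element satisfies all theorems of $\mathcal H(@,\forall)+\{j\}$ and refutes $\forall x\,x$. Dummy states of this kind are used in [3], and the obstruction caused by nominals is studied in [5].

**Definition 2.4 (Programs and assertions).** Let $\Delta$ be a finite signature with a sort $\mathit{Conf}$ of *configurations*. Its sorts are the *state sorts*. We add a sort $\mathit{Ctrl}$ of *programs*, with the following operators:

- finitely many *commands* $a:s_1\cdots s_n\to \mathit{Ctrl}$, where $n\ge0$ and the $s_i$ are state sorts;
- the operators $;$, $\cup$ and $^*$ on $\mathit{Ctrl}$;
- $\mathit{exec}:\mathit{Ctrl}\;\mathit{Conf}\to\mathit{Conf}$.

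We write $\langle\pi\rangle\gamma$ for $\mathit{exec}(\pi,\gamma)$ and $[\pi]\gamma$ for $\neg\langle\pi\rangle\neg\gamma$.

*Program terms* are built by $;$, $\cup$ and $^*$ from state symbols of sort $\mathit{Ctrl}$ and from commands applied to state symbols. A term is *explicit* if it has no state symbol of sort $\mathit{Ctrl}$. *Assertions* are built by the formation rules for $\Delta$-formulas together with $\langle\pi\rangle$ for explicit $\pi$.

**Definition 2.5 (The logic $\mathcal L(\Gamma)$).** For a set $\Gamma$ of assertions, $\mathcal L(\Gamma)$ extends $\mathcal H(@,\forall)$ by $\Gamma$ and by
$$\begin{array}{ll}
(Fun_\sigma)& @_i\sigma(\bar k)\wedge@_j\sigma(\bar k)\to@_ij\\
(A;)&[\pi;\pi']\gamma\leftrightarrow[\pi][\pi']\gamma\\
(A\cup)&[\pi\cup\pi']\gamma\leftrightarrow[\pi]\gamma\wedge[\pi']\gamma\\
(A^*)&[\pi^*]\gamma\leftrightarrow\gamma\wedge[\pi][\pi^*]\gamma\\
(AInd)&\gamma\wedge[\pi^*](\gamma\to[\pi]\gamma)\to[\pi^*]\gamma .
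\end{array}$$
Here $\sigma$ is any operator with values in $\mathit{Ctrl}$, $\pi$ and $\pi'$ are program terms, and $\gamma$ is any formula of sort $\mathit{Conf}$.

**Remark 2.6.** We cannot let $\pi$ be an arbitrary formula. Since $^*$ is a normal modal operator, $\bot^*\leftrightarrow\bot$ is a theorem. Hence so is $[\bot^*]\bot$, and $(A^*)$ would give $\bot$.

**Definition 2.7 (Standard models).** A *standard structure* interprets $\Delta$ and gives a binary relation on configurations for each command $a$ and each tuple $\bar d$ of worlds of its argument sorts. Its *standard model* has as programs the regular expressions over the letters $a(\bar d)$. They are executed by composition, union and reflexive transitive closure. We write $\Gamma\models\varphi$ if $\varphi$ holds in every standard model in which $\Gamma$ holds.

The theory $\mathsf{ACA}_0$ has variables for numbers and for sets of numbers. It consists of the basic axioms of arithmetic, induction for sets, and comprehension for *arithmetical* formulas, those without set quantifiers [19].

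In $\mathsf{ACA}_0$ a countable standard structure is coded by a set. The execution relation, defined by the existence of a finite computation, exists by comprehension. It satisfies the three usual clauses, with closure expressed by finite sequences. Truth of a fixed formula is then arithmetical. For finite $\Gamma_0$, let $\mathrm{Valid}(\Gamma_0,\varphi)$ be the resulting $\Pi^1_1$ sentence, which expresses $\Gamma_0\models\varphi$ for countable structures.

## 3 Completeness with respect to standard models

Below, $u,v,w$ are configurations or variables for them, and $x,y$ are programs or variables for them. We abbreviate $\langle\pi\rangle v\wedge[\pi]v$ by $\pi\mapsto v$.

**Definition 3.1 (Stack).** A set $\Gamma$ *has a stack* if there are explicit terms $p_0,p_1,q_0,q_1$, whose only state symbols are constant nominals, such that $\mathcal L(\Gamma)$ proves, for $b=0,1$,
$$\exists v\,(p_b\mapsto v)\qquad\text{and}\qquad u\to[p_b]\big((q_b\mapsto u)\wedge[q_{1-b}]\bot\big).$$

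Thus $p_b$ pushes the bit $b$, and $q_b$ pops it.

Up to and including Theorem 3.6, we fix a set $\Gamma$ with a stack, a countable named weak model $\mathcal M$ of $\mathcal L(\Gamma)$, and a configuration $u_0$. We write $uR_xv$ for $R_{exec}uxv$, and $R_x(u)$ for $\{v:uR_xv\}$.

A relation $X\subseteq D_{s_1}\times\dots\times D_{s_n}$ is *definable* if it consists of the values of $\bar z$ that make some formula $\gamma(\bar z)$ true at $u_0$, the other variables having fixed values. There are countably many definable relations. Since the binder is available for every sort, they are closed under first-order definitions with parameters.

**Lemma 3.2 (Programs).**

1. *Every program term is true at exactly one world, under every assignment. In particular $D_{Ctrl}=W_{Ctrl}$, and $;$, $\cup$, $^*$ are total operations.*
2. *$R_{x;y}=R_xR_y$, $\;R_{x\cup y}=R_x\cup R_y$ and $R_{x^*}=\mathrm{Id}\cup R_xR_{x^*}$. Moreover, $R_{x^*}$ is transitive.*
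3. *A definable set of configurations that is closed under $R_x$ is closed under $R_{x^*}$.*
4. *The set $U=\bigcup_xR_x(u_0)$ contains $u_0$ and is closed under every $R_x$. The set $U$, equality on $U$, and $\{(u,x,v):u\in U,\ uR_xv\}$ are definable.*

*Proof.* 1. Axiom $(A^*)$ with $\gamma=\bot$ gives $\langle\pi^*\rangle\top$. So some world satisfies $\pi^*$, and hence some world satisfies $\pi$. Uniqueness follows by induction on $\pi$ from $(Fun_\sigma)$, because $\mathcal M$ is named.

2. For the identities, take $\gamma=\neg v$ in the axioms. By $(A^*)$, the implication $[x^*]\neg v\to[x][x^*]\neg v$ is true everywhere. So $(AInd)$ gives $[x^*]\neg v\to[x^*][x^*]\neg v$, which is transitivity.

3. Let $\gamma(u)$ define the set, and let $o$ name $u_0$. The formula $\exists u(u\wedge@_o\gamma(u))$ is true exactly at the members of the set. Apply $(AInd)$ to it.

4. The first claim follows from 2. The defining formulas are $\langle\top\rangle u$, $\langle\top\rangle(u\wedge v)$ and $\langle\top\rangle(u\wedge\langle x\rangle v)$. ∎

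The programs $p_0$ and $p_1$ act as total functions. Put
$$0=p_0(u_0),\qquad Sn=p_1(n),\qquad N=R_{p_1^*}(0),\qquad C=\{v: R_x(u_0)=\{v\}\text{ for some }x\}.$$
The sets $N$ and $C$ are definable subsets of $U$, and $u_0\in C$ by means of $p_0;q_0$. For $n,m\in N$, let $n<m$ mean $Sn\,R_{p_1^*}\,m$.

**Lemma 3.3 (Numbers).** *The map $S$ is an injection of $N$ into $N\setminus\{0\}$. Every definable subset of $N$ that contains $0$ and is closed under $S$ equals $N$. The relation $<$ is a linear order with least element $0$ and successor function $S$. Finally, $N\subseteq C$.*

*Proof.* By Lemma 3.2(2), $N$ contains $0$ and is closed under $S$. Induction is Lemma 3.2(3). The program $q_1$ inverts $S$. The program $q_0$ can be executed at $0$ but at no $Sn$.

For $k\in N$, the set $\{k\}\cup\{Sm:kR_{p_1^*}m\}$ is definable, closed under $S$, and contained in $R_{p_1^*}(k)$. By Lemma 3.2(3) it equals $R_{p_1^*}(k)$. Taking $k=Sn$, we obtain
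$$\neg(n<0),\qquad n<Sm\iff n=m\text{ or }n<m .$$
The order properties follow from these two laws by the usual inductions.

The program $p_0$ witnesses $0\in C$. If $x$ witnesses $n\in C$, then $x;p_1$ witnesses $Sn\in C$. So $N\subseteq C$ by induction. ∎

Let $l\in N$. A program $x$ *codes* a function $f:\{n\in N:n<l\}\to C$ if $R_x(n)=\{f(n)\}$ for $n<l$ and $R_x(n)=\emptyset$ for all other $n\in N$. A function that has a code is a *sequence of length $l$*. The relation “$x$ codes a sequence of length $l$ whose value at $n$ is $v$” is definable. Hence definitions may quantify over sequences.

**Lemma 3.4 (Sequence Lemma).** *The empty function is a sequence. If $f$ is a sequence of length $l$ and $v\in C$, then $f\cup\{(l,v)\}$ is a sequence.*

*Proof.* The program $p_0;q_1$ codes the empty function.

Call a program $d$ a *selector* for $n\in N$ if $R_d(n)=\{u_0\}$ and $R_d(m)=\emptyset$ for all other $m\in N$. Every nonzero element of $N$ is a successor, so $q_0$ is a selector for $0$. If $d$ is a selector for $n$, then $q_1;d$ is a selector for $Sn$: it is blocked at $0$, and $R_{q_1;d}(Sm)=R_d(m)$. Having a selector is a definable property, so every element of $N$ has one.

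Let $x$ code $f$, let $d$ be a selector for $l$, and let $R_y(u_0)=\{v\}$. Then $x\cup(d;y)$ codes $f\cup\{(l,v)\}$. ∎

**Lemma 3.5 (Arithmetic).** *There are definable operations $+$ and $\times$ that make $(N,0,S,<)$ a model of $\mathsf{PA}$. The formulas defining this structure have no parameters and do not depend on $\mathcal M$ or $u_0$.*

*Proof.* Let $I:N\to N$ and $F:N^2\to N$ be definable. Put $J(m,n)=r$ if there is a sequence $f$ of length $Sn$, with values in $N$, such that
$$f(0)=I(m),\qquad f(Si)=F(m,f(i))\ \text{ for } i<n,\qquad f(n)=r .$$
A sequence satisfying the first two conditions exists by induction on $n$ and Lemma 3.4. Two such sequences for the same $m$ agree on their common domain, by induction on the argument. So $J$ is a definable function with $J(m,0)=I(m)$ and $J(m,Sn)=F(m,J(m,n))$.

Apply this construction twice to obtain $+$ and $\times$. The remaining axioms follow from Lemma 3.3. The definitions use only the terms $p_b,q_b$. ∎

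Let $\prec$ be given by a formula of first-order arithmetic with two free variables. Lemma 3.5 provides formulas $\nu(u)$ and $v\prec u$ of sort $\mathit{Conf}$ that define $N$ and the interpretation of $\prec$ in $N$. The scheme $\mathrm{TI}(\prec)$ consists of the formulas
$$\exists u\,(\nu(u)\wedge\gamma(u))\to\exists u\,\big(\nu(u)\wedge\gamma(u)\wedge\forall v\,(\nu(v)\wedge v\prec u\to\neg\gamma(v))\big),$$
for all $\gamma$ of sort $\mathit{Conf}$. Its counterpart in second-order arithmetic is the sentence $\mathrm{WF}(\prec)$: every nonempty set has a $\prec$-minimal element. For the empty relation, both are trivially provable.

To place the configurations inside a model of $\mathsf{ACA}_0$ we need to number them. The model $\mathcal M$ need not define a numbering, so we add one by forcing.

**Theorem 3.6 (Representation).** *There are a model $\mathfrak N$ of $\mathsf{ACA}_0$ with first-order part $N$ and an injection $\#:C\to N$ with the following properties.*

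1. *The image under $\#$ of every definable relation on $C$ is a set of $\mathfrak N$.*
2. *If $H\subseteq C$ is definable and closed under $R_x$, then $\mathfrak N$ satisfies that $\#(R_{x^*}\cap H^2)$ is the reflexive transitive closure of $\#(R_x\cap H^2)$ on $\#H$.*
3. *If $\mathcal M$ is a weak model of $\mathcal L(\Gamma)+\mathrm{TI}(\prec)$, then $\mathfrak N\models\mathrm{WF}(\prec)$.*

*Proof.* Let $\mathfrak B$ be the first-order structure on $C$ whose basic relations are all the definable ones. Add a binary symbol $G$ to its language. For sequences $f$ and sentences with parameters in $C$, define forcing as follows.

- $f$ forces an atomic sentence of $\mathfrak B$ iff the sentence is true.
- $f\Vdash G(n,v)$ iff $f(n)$ is defined and equals $v$.
- $f\Vdash\theta\wedge\theta'$ iff $f$ forces both.
- $f\Vdash\exists z\,\theta(z)$ iff $f\Vdash\theta(v)$ for some $v\in C$.
- $f\Vdash\neg\theta$ iff no sequence extending $f$ forces $\theta$.

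Forcing is preserved under extension. For each formula $\theta(\bar z)$, the relation “$x$ codes a sequence that forces $\theta(\bar v)$” is definable, by induction on $\theta$.

A set of sequences is *dense* if every sequence has an extension in it, and *definable* if its set of codes is. Choose a chain $f_0\subseteq f_1\subseteq\cdots$ that meets each of the countably many definable dense sets, and interpret $G$ as its union. By induction on $\theta$,
$$(\mathfrak B,G)\models\theta\iff f_i\Vdash\theta\text{ for some }i.\tag{$*$}$$
For negation, use the fact that the sequences forcing $\theta$ or $\neg\theta$ form a definable dense set.

By Lemma 3.4 and induction on $n$, every sequence has an extension whose domain contains $n$. By the same lemma, it has an extension whose range contains any given $v\in C$. Hence $G$ is a surjection from $N$ onto $C$.

*Claim.* Let $\lhd$ be a definable relation on $N$ such that every nonempty definable subset of $N$ has a $\lhd$-minimal element. Then so does every nonempty subset of $N$ that is definable in $(\mathfrak B,G)$.

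Let $\theta(n)$ define such a subset. Let $\mathcal D$ consist of the sequences $f$ satisfying one of two conditions:

- $f\Vdash\neg\theta(n)$ for all $n\in N$;
- for some $n\in N$, we have $f\Vdash\theta(n)$, and $f\Vdash\neg\theta(m)$ for all $m\lhd n$.

The set $\mathcal D$ is definable. To see that it is dense, take any $f$ and consider the definable set
$$Z=\{n\in N:\text{some extension of }f\text{ forces }\theta(n)\}.$$
If $Z$ is empty, then $f\in\mathcal D$. Otherwise choose a $\lhd$-minimal $n\in Z$ and an extension $f'$ of $f$ forcing $\theta(n)$. No extension of $f'$ forces $\theta(m)$ for any $m\lhd n$, so $f'\in\mathcal D$. Thus some $f_i$ lies in $\mathcal D$, and $(*)$ proves the Claim.

Let the sets of $\mathfrak N$ be the subsets of $N$ definable with parameters in $(\mathfrak B,G)$. They are closed under arithmetical comprehension, and the Claim for $<$ gives induction. So $\mathfrak N\models\mathsf{ACA}_0$. The Claim for $\prec$ gives 3. Let $\#v$ be the least $n$ with $G(n)=v$. This map is definable in $(\mathfrak B,G)$, which gives 1, tuples being coded in $N$.

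It remains to prove 2. Let $u,v\in H$. Suppose $\mathfrak N$ has a path from $\#u$ to $\#v$ in $\#(R_x\cap H^2)$. Since $\#(R_{x^*}\cap H^2)$ is a set of $\mathfrak N$, we may use induction along the path. Lemma 3.2(2) then gives $uR_{x^*}v$.

Conversely, consider the last entries of those sequences $f$ with values in $H$ that start at $u$ and whose consecutive entries are related by $R_x$. They form a definable set. By Lemma 3.4 this set contains $u$ and is closed under $R_x$. By Lemma 3.2(3) it contains every $v$ with $uR_{x^*}v$. For such a sequence $f$, the map $n\mapsto\#f(n)$ is a function of $\mathfrak N$ with bounded domain. It is therefore a finite path in the sense of $\mathfrak N$. ∎

**Proposition 3.7 (Soundness).** *Suppose $\Gamma$ has a stack and $\mathcal L(\Gamma)+\mathrm{TI}(\prec)\vdash\varphi$. Then $\mathsf{ACA}_0+\mathrm{WF}(\prec)\vdash\mathrm{Valid}(\Gamma_0,\varphi)$ for some finite $\Gamma_0\subseteq\Gamma$.*

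*Proof.* First suppose that the derivation does not use $\mathrm{TI}(\prec)$. Let $\Gamma_0$ contain the members of $\Gamma$ it uses, and reason in $\mathsf{ACA}_0$ about a standard model of $\Gamma_0$. Each of the finitely many lines has an arithmetical truth condition. The axioms and rules of $\mathcal H(@,\forall)$ are verified by first-order logic. The axioms $(Fun_\sigma)$, $(A;)$, $(A\cup)$ and $(A^*)$ follow from the definition of the model. Each instance of $(AInd)$ follows by arithmetical induction along a finite path. So every line holds.

Now allow $\mathrm{TI}(\prec)$. Consider the formulas stating that $+$ and $\times$ are total functions on $N$ that obey their recursion equations. By Lemmas 3.5 and 2.2, they are theorems of $\mathcal L(\Gamma)$. Enlarge $\Gamma_0$ so that $\mathcal L(\Gamma_0)$ proves them and the formulas of Definition 3.1. By the first case, all these formulas hold in the standard model.

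For any $u_0$, the map $n\mapsto p_1^n(p_0(u_0))$ is then a bijection from the natural numbers onto $N$. By induction it is an isomorphism. So each instance of $\mathrm{TI}(\prec)$ follows from $\mathrm{WF}(\prec)$ by arithmetical comprehension. ∎

A *position* of sort $s$ is a formula $\eta(\cdot)$ of sort $\mathit{Conf}$ obtained by nesting operators of $\Delta$ around a hole of sort $s$, with $\top$ in all other arguments. A configuration *displays* the value of $z$ if it satisfies $\eta(z)\wedge\neg\eta(\neg z)$. This says that the value is the only world found at that position.

**Definition 3.8 (Machine specifications).** A set $\Gamma$ of assertions is a *machine specification* if it has a stack and $\mathcal L(\Gamma)$ proves
$$\begin{array}{ll}
(Step)&\langle \mathit{step}\rangle u\to\bigvee_{i=1}^r\exists\bar z\,(t_i(\bar z)\mapsto u),\\
(Reach_s)&@_{\mathit{init}}\langle \mathit{step}^*\rangle(\eta_s(z)\wedge\neg\eta_s(\neg z))\quad\text{for each state sort }s,
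\end{array}$$
for some nullary command $\mathit{step}$, explicit terms $t_i$, constant nominal $\mathit{init}$ and positions $\eta_s$, where $\eta_{\mathit{Conf}}$ is the hole itself.

Thus every step is the unique outcome of some explicit program, and every world of a state sort is displayed by a reachable configuration. All other axioms are arbitrary, and other commands may be nondeterministic or uninterpreted.

**Theorem 3.9 (Exact strength).** *Let $\Gamma$ be a machine specification and $\varphi$ an assertion. Then*
$$\mathcal L(\Gamma)\vdash\varphi\iff\mathsf{ACA}_0\vdash\mathrm{Valid}(\Gamma_0,\varphi)\text{ for some finite }\Gamma_0\subseteq\Gamma .$$
*For every arithmetical $\prec$, the equivalence remains true when $\mathrm{TI}(\prec)$ is added on the left and $\mathrm{WF}(\prec)$ on the right.*

*Proof.* The implication from left to right is Proposition 3.7. Suppose $\varphi$ is not derivable. Take $\mathcal M$ from Lemma 2.2, and let $u_0$ be the world named $\mathit{init}$.

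By $(Reach_s)$ we have $D_s=W_s$ for each state sort $s$. By $(Step)$ and composition, $C$ is closed under $R_{step}$. By Lemma 3.2(3) and $(Reach_{\mathit{Conf}})$, it contains all configurations.

By $(Reach_s)$, the formula $E\psi:=\langle \mathit{step}^*\rangle\eta_s(\psi)$ is true at $u_0$ exactly when $\psi$ is true at some world of sort $s$. Consequently equality, the relations of $\Delta$ and the relations of the commands are definable, by
$$E(z\wedge z'),\qquad E(z\wedge\sigma(z_1,\dots,z_n)),\qquad E(u\wedge\langle a(\bar z)\rangle v).$$
In the same way, displaying is a definable partial surjection from $C$ onto $W_s$.

Take $\mathfrak N$ and $\#$ from Theorem 3.6. Represent each $d\in W_s$ by the least $\#u$ such that $u$ displays $d$. A definable relation on the state sorts pulls back to a definable relation on $C$. By Theorem 3.6(1), its copy on the representatives is a set of $\mathfrak N$. So $\mathfrak N$ contains a standard structure $\mathcal A$ that is a copy of the state sorts of $\mathcal M$, with their operators and commands.

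For each explicit term $\pi$ and all values of its state symbols, the relation that $\mathfrak N$ assigns to $\pi$ in $\mathcal A$ is the copy of $R_\pi$. This follows by induction on $\pi$. For $;$ and $\cup$ use Lemma 3.2(2), and for $^*$ use Theorem 3.6(2) with $H=C$. By a further induction, every assertion has the same truth values in $\mathcal M$ as it has in $\mathcal A$ according to $\mathfrak N$.

The members of $\Gamma$ hold in $\mathcal M$ for all values of their nominals, because $\mathcal M$ is named and their instances are axioms. So, according to $\mathfrak N$, each of them holds in $\mathcal A$ and $\varphi$ does not. Thus $\mathfrak N$ refutes $\mathrm{Valid}(\Gamma_0,\varphi)$ for every finite $\Gamma_0\subseteq\Gamma$. In the version with $\mathrm{TI}(\prec)$, it also satisfies $\mathrm{WF}(\prec)$ by Theorem 3.6(3). ∎

**Theorem 3.10 (Completeness).** *Let $\Gamma$ be a finite machine specification and $\varphi$ an assertion. Then $\Gamma\models\varphi$ if and only if $\mathcal L(\Gamma)+\mathrm{TI}(\prec)\vdash\varphi$ for some primitive recursive well-founded relation $\prec$.*

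*Proof.* We use Kleene's normal form theorem [19, Lemma V.1.4]. For every $\Pi^1_1$ sentence there is a primitive recursive tree such that, provably in $\mathsf{ACA}_0$, the sentence holds iff the tree has no infinite path.

Take such a tree for $\mathrm{Valid}(\Gamma,\varphi)$, and let $a\prec b$ mean that $a$ and $b$ are nodes and $a$ properly extends $b$. Then $\mathsf{ACA}_0+\mathrm{WF}(\prec)$ proves $\mathrm{Valid}(\Gamma,\varphi)$, so Theorem 3.9 gives a derivation. If $\Gamma\models\varphi$, the tree has no infinite path and $\prec$ is well-founded.

Conversely, when $\prec$ is well-founded, the argument of Proposition 3.7 applies to standard models of any cardinality. ∎

**Corollary 3.11 (Conservativity).** *Let $\Gamma$ be a machine specification. Extend $\mathcal L(\Gamma)$ by satisfaction operators on state variables as in [15], by the axioms of Definition 2.5 for the larger language, and by structural induction on programs. The extension proves no new assertions.*

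*Proof.* Truth of a formula of the larger language in a standard model is still arithmetical. Structural induction on regular expressions is an instance of arithmetical induction. So the proof of Proposition 3.7 applies to the extension, and Theorem 3.9 applies to its conclusion. ∎

Satisfaction operators on variables correspond to definedness in matching logic [15]. For machine specifications, therefore, omitting them as in [14] loses no assertion.

## 4 An SMC-like language and what can be verified in it

Let $\tau$ be a finite set of function symbols containing the constants $\mathsf{true}$, $\mathsf{false}$ and a binary symbol $==$. A *data structure* is a $\tau$-algebra in which $\mathsf{true}\ne\mathsf{false}$, and $a==b$ is $\mathsf{true}$ if $a=b$ and $\mathsf{false}$ otherwise. Relations are represented by their characteristic functions. Let $T$ be any set of first-order $\tau$-sentences.

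Fix program variables $x_1,\dots,x_k$ with $k\ge1$, and let $e$ range over the $\tau$-terms in them. The programs and formulas of first-order dynamic logic are
$$\alpha::=x_i:=e\mid e?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*,\qquad \varphi::=e=e'\mid\neg\varphi\mid\varphi\vee\varphi\mid\forall x_i\varphi\mid[\alpha]\varphi .$$
They have their usual meaning, where $e?$ succeeds if $e$ evaluates to $\mathsf{true}$. Conditionals and while loops are the usual abbreviations. A Hoare triple $\{P\}\alpha\{Q\}$ is the formula $P\to[\alpha]Q$.

Our machine follows [14], with numbers and Booleans merged into one sort. The state sorts are $\mathit{Val}$, $\mathit{Stack}$, $\mathit{Mem}$ and $\mathit{Conf}$. The symbols $\mathsf{true}$ and $\mathsf{false}$ are constant nominals, and the other symbols of $\tau$ are operators on $\mathit{Val}$. The remaining operators are $v\cdot s$ for stacks, $\mathit{set}_i(m,v)$ for memories, and $\mathit{cf}(s,m)$ for configurations. In this section $v,w$ are variables of sort $\mathit{Val}$. The commands are given by the following rules, where $f\in\tau$ has arity $n$.

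| Left side $l$ | Command $a$ | Right side $r$ |
|---|---|---|
| $\mathit{cf}(s,m)$ | $\mathit{push}(v)$ | $\mathit{cf}(v\cdot s,m)$ |
| $\mathit{cf}(v\cdot s,m)$ | $\mathit{pop}(v)$ | $\mathit{cf}(s,m)$ |
| $\mathit{cf}(s,\mathit{set}_i(m,v))$ | $\mathit{get}_i$ | $\mathit{cf}(v\cdot s,\mathit{set}_i(m,v))$ |
| $\mathit{cf}(v\cdot s,m)$ | $\mathit{asgn}_i$ | $\mathit{cf}(s,\mathit{set}_i(m,v))$ |
| $\mathit{cf}(v_n\cdot\ldots\cdot v_1\cdot s,m)$ | $\mathit{op}_f$ | $\mathit{cf}(f(\bar v)\cdot s,m)$ |

The first two commands are written $c(v)$ and $v?$ in [14]. The set $\Gamma_T$ consists of the following assertions.

- For each rule, $l\to[a]r$ and the *progress axiom* $l\to\langle a\rangle\top$.
- $\mathit{cf}(v\cdot s,m)\wedge@_{\mathsf{false}}(v==w)\to[\mathit{pop}(w)]\bot$.
- $\mathit{cf}(\top,\top)$, and $(Fun_\sigma)$ for each operator $\sigma$ of $\Delta$.
- $\mathit{set}_j(\mathit{set}_i(m,v),w)\leftrightarrow \mathit{set}_i(\mathit{set}_j(m,w),v)$ for $i\neq j$, and $\mathit{set}_i(\mathit{set}_i(m,v),w)\to \mathit{set}_i(m,w)$.
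- $@_{\mathsf{true}}\neg\mathsf{false}$, $\;@_{\mathsf{true}}(i==j)\leftrightarrow@_ij$ and $@_{\mathsf{false}}(i==j)\leftrightarrow\neg@_ij$, for two nominals $i,j$.
- The sentences of $T$, with each equation $e=e'$ read as $@_{\mathsf{true}}(e==e')$.

The *concrete machine* over a data structure $A$ has the finite lists over $A$ as stacks, $A^k$ as its set of memories, and the transitions given by the rules. It satisfies $\Gamma_T$ when $A\models T$.

One obtains a machine specification by adding $\mathit{init}$, $\mathit{step}$ and the axioms of Definition 3.8, with the commands above as the $t_i$ and with the positions $\mathit{cf}(z\cdot\top,\top)$, $\mathit{cf}(z,\top)$ and $\mathit{cf}(\top,z)$. We show that dynamic formulas do not need these additions.

**Lemma 4.1.** *Let $\mathcal M$ be a named weak model of $\mathcal L(\Gamma_T)$. Then $D_{\mathit{Val}}=W_{\mathit{Val}}$, and this set is a data structure $A$ satisfying $T$. For $a\in A$, the program $\mathit{push}(a)$ is a total function, after which $\mathit{pop}(a)$ leads back exactly and every other $\mathit{pop}(b)$ is blocked. Consequently $\Gamma_T$ has a stack.*

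*Proof.* The term $\mathit{push}(v)$ denotes a world under every assignment, as in Lemma 3.2(1). Hence so does $v$.

Every configuration satisfies $\mathit{cf}(s,m)$ for some values of $s$ and $m$. By functionality, each side of a rule is true at no more than one world. The claims about pushing and popping now follow from their axioms.

Pushing $a_1,\dots,a_n$ and executing $\mathit{op}_f$ shows that $f(\bar a)$ exists. So $A$ is an algebra, and the last two groups of axioms make it a data structure satisfying $T$.

By Lemma 2.2, the formulas of Definition 3.1 are theorems for the commands that push and pop $\mathsf{false}$ and $\mathsf{true}$. ∎

Programs are compiled to explicit terms by
$$\begin{array}{ll}
c(x_i)=\mathit{get}_i,& c(f(e_1,\dots,e_n))=c(e_1);\dots;c(e_n);\mathit{op}_f,\\
c(x_i:=e)=c(e);\mathit{asgn}_i,\quad& c(e?)=c(e);\mathit{pop}(\mathsf{true}),
\end{array}$$
and $c$ commutes with $;$, $\cup$ and $^*$. Put
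$$\mu(\bar v)=\mathit{set}_k(\dots \mathit{set}_1(m,v_1)\dots,v_k),\qquad\kappa(\bar v)=\mathit{cf}(s,\mu(\bar v)).$$
The translation $\varphi^\circ$ of a formula commutes with $\neg$ and $\vee$, and
$$\begin{aligned}
(e=e')^\circ&=\exists\bar v\,\big(\kappa(\bar v)\wedge@_{\mathsf{true}}(e(\bar v)==e'(\bar v))\big),\\
(\forall x_i\varphi)^\circ&=\forall v\,[\mathit{push}(v);\mathit{asgn}_i]\varphi^\circ,\\
([\alpha]\varphi)^\circ&=[c(\alpha)]\varphi^\circ .
\end{aligned}$$
A system *verifies* $\varphi$ if it proves $\kappa(\bar v)\to\varphi^\circ$.

**Theorem 4.2 (Verification).** *Let $T$ be any first-order $\tau$-theory and $\varphi$ a dynamic formula.*

1. *$\mathcal L(\Gamma_T)$ verifies $\varphi$ if and only if, for some finite $T_0\subseteq T$, $\mathsf{ACA}_0$ proves that $\varphi$ is valid in all countable data structures satisfying $T_0$. The same holds with $\mathrm{TI}(\prec)$ and $\mathrm{WF}(\prec)$ added.*
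2. *If $T$ is finite, then $\varphi$ is valid in all data structures satisfying $T$ if and only if $\mathcal L(\Gamma_T)+\mathrm{TI}(\prec)$ verifies $\varphi$ for some primitive recursive well-founded $\prec$.*

*Proof.* 1. Suppose $\varphi$ is not verified. Lemma 2.2 gives a model $\mathcal M$, an assignment, and a configuration $u_0$ satisfying $\kappa(\bar v)\wedge\neg\varphi^\circ$. Keep the values of $s$ and $m$ fixed, and let $A$ be the data structure of Lemma 4.1. For $\bar a\in A^k$, let $h(\bar a)$ be the unique configuration satisfying $\kappa(\bar a)$, if there is one. The configuration $u_0$ is of this form.

The first memory axiom lets us move $\mathit{set}_i$ to the outside of $\mu(\bar a)$. This has two consequences.

- By the second memory axiom, $\mathit{push}(b);\mathit{asgn}_i$ leads from $h(\bar a)$ exactly to $h(\bar a')$, where $\bar a'$ is $\bar a$ with $b$ in place $i$. So $h$ is total, and its range $H$ is contained in $C$.
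- At any configuration satisfying $\mathit{cf}(\top,\mu(\bar a))$, the command $\mathit{get}_i$ acts as $\mathit{push}(a_i)$. By induction on $e$, the program $c(e)$ acts there as $\mathit{push}(e(\bar a))$.

By Lemma 4.1, pushing different values gives different configurations. Hence $h$ is injective, and so is the map $\iota:A\to C$ that sends $a$ to the result of $\mathit{push}(a)$ at $u_0$.

The maps $h$ and $\iota$ and the operations of $A$ are definable, by $\langle\top\rangle(u\wedge\kappa(\bar v))$, $\langle \mathit{push}(v)\rangle u$ and $@_{\mathsf{true}}(f(\bar v)==w)$. So the model $\mathfrak N$ of Theorem 3.6 contains a copy of $A$ on $\#\iota(A)$, and a copy of the bijection $h:A^k\to H$.

By induction on $\alpha$, the set $H$ is closed under $R_{c(\alpha)}$, and $h$ carries the relation that $\mathfrak N$ assigns to $\alpha$ onto $R_{c(\alpha)}\cap H^2$. Assignments and tests are covered by the two observations above, and $;$ and $\cup$ by Lemma 3.2(2). Iteration is covered by Lemma 3.2(3) and Theorem 3.6(2).

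By induction on a dynamic formula $\psi$, it follows that $\psi^\circ$ is true at $h(\bar a)$ iff $\mathfrak N$ regards $\psi$ as true at $\bar a$. So $\mathfrak N$ has a countable data structure that satisfies each sentence of $T$ and refutes $\varphi$. The version with $\prec$ follows from Theorem 3.6(3).

Conversely, suppose $\varphi$ is verified. Take $\Gamma_0$ from Proposition 3.7, and let $T_0$ be the part of $T$ that it contains. Reason in $\mathsf{ACA}_0$, with $\mathrm{WF}(\prec)$ if it is present, about a data structure $A\models T_0$. Its concrete machine satisfies $\Gamma_0$, and hence $\kappa(\bar v)\to\varphi^\circ$. The same inductions on $\alpha$ and $\psi$, with $h(\bar a)$ consisting of the empty stack and the memory $\bar a$, show that $\varphi$ is valid in $A$.

2. This follows from 1 in the same way as Theorem 3.10 follows from Theorem 3.9. ∎

A Fischer–Ladner filtration yields small countermodels. Any such argument that can be carried out in $\mathsf{ACA}_0$ now gives completeness without transfinite induction.

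**Corollary 4.3 (Small countermodels).** *Let $T$ be finite and $n$ a natural number. Suppose $\mathsf{ACA}_0$ proves that if $\varphi$ fails in a countable data structure satisfying $T$, then it fails in one with at most $n$ elements. Then $\mathcal L(\Gamma_T)$ verifies $\varphi$ if and only if $\varphi$ is valid in all data structures satisfying $T$.*

*Proof.* Validity in the structures with at most $n$ elements is checked by a finite computation. If it is true, it is provable in $\mathsf{ACA}_0$. Apply Theorem 4.2. ∎

We finally compare $\mathcal L(\Gamma_\emptyset)$ with three other systems.

- $\mathsf{DL}$ is finitary first-order dynamic logic. It consists of first-order logic, the axioms for data structures, assignments and tests, Segerberg's axioms, and necessitation. Hoare's rules are derivable in it.
- $\mathcal L^\Box$ is $\mathcal L(\Gamma_\emptyset)$ without the progress axioms.
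- $\mathcal L^-$ is the version in which programs are not worlds. Its formulas are the assertions. It has $\Gamma_\emptyset$, Segerberg's axioms for explicit terms, and the axioms and rules of $\mathcal H(@,\forall)$ with each $\langle\pi\rangle$ treated as a unary operator. The symbols in $\pi$ count as occurrences for substitution and for side conditions.

**Theorem 4.4 (Separation).** *Let $\tau=\{\mathsf{true},\mathsf{false},==,\mathit{succ},\mathit{pred}\}$, with $\mathit{succ}$ and $\mathit{pred}$ unary. There is a while program $\alpha$ such that the triple $\{\top\}\alpha\{\bot\}$ is verified by $\mathcal L(\Gamma_\emptyset)$, but is not provable in $\mathsf{DL}$ and is not verified by $\mathcal L^\Box$ or $\mathcal L^-$.*

*Proof.* We first collect some facts about concrete machines over finite data structures. Write values and memories as letters, a stack as a word from bottom to top, and a configuration as its memory followed by its stack. A relation on words is *automatic* if a finite automaton recognizes it while reading its padded arguments synchronously. The operators of the machine are automatic, and automatic relations are closed under first-order definitions.

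The relation of each regular expression over the commands is also automatic (cf. [4]). To see this, run the expression as a pushdown automaton that keeps the memory in its finite control and pushes or pops at most one letter per move. Cut a run at a point where the stack is lowest. The first part consists of pops, and the second of pushes, interspersed with runs that return to their starting height without going below it. These intermediate runs determine a finite relation on control states. So the relation of the expression is a finite union of relations
$$\{(m\,w\,y,\ m'\,w\,z):w\text{ arbitrary},\ y\in Y,\ z\in Z\}$$
with $Y$ and $Z$ regular, and these are automatic.

The facts just stated, and the three clauses for the execution relation, are finitely many statements of finite combinatorics. They are provable in $\mathsf{PA}$, uniformly in the finite data structure and in $k$. Choose $n\geq 1$ such that $\mathsf{I}\Sigma_n$, arithmetic with $\Sigma_n$-induction, proves them. We use the standard fact that $\mathsf{PA}\vdash\mathrm{Con}(\mathsf I\Sigma_n)$ [10].

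Let $K$ be a while program with increment, decrement and zero test on counters, all initially zero, that searches for a proof of a contradiction in $\mathsf I\Sigma_n$. Provably in $\mathsf I\Sigma_1$, it halts iff $\neg\mathrm{Con}(\mathsf I\Sigma_n)$. We obtain $\alpha$ from $K$ as follows.

- Use $\mathsf{false}$ as zero, and initialize all counters to it.
- Decrement a nonzero counter by $x:=\mathit{pred}(x)$.
- Before an increment, check that $\mathit{succ}(x)\neq\mathsf{false}$ and $\mathit{pred}(\mathit{succ}(x))=x$. If both hold, execute $x:=\mathit{succ}(x)$. Otherwise loop forever.

Reason in $\mathsf{ACA}_0$ about a terminating run of $\alpha$, and put $a_j=\mathit{succ}^j(\mathsf{false})$. By induction along the run, a counter holds $a_j$ when its value in $K$ is $j$. In the same induction, every positive value $j$ reached so far satisfies $a_j\ne\mathsf{false}$ and $\mathit{pred}(a_j)=a_{j-1}$, so the zero tests agree. Thus $K$ halts, contradicting $\mathrm{Con}(\mathsf I\Sigma_n)$. By Theorem 4.2, $\mathcal L(\Gamma_\emptyset)$ verifies the triple.

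By Gödel's second incompleteness theorem there is a model $\mathfrak M$ of $\mathsf I\Sigma_n+\neg\mathrm{Con}(\mathsf I\Sigma_n)$. In $\mathfrak M$ the program $K$ halts, with all counters below some $r\geq1$. Hence $\alpha$ terminates in $\mathfrak M$ on $A=\{0,\dots,r\}$, with $\mathsf{false}=0$, $\mathsf{true}=1$, and truncated successor and predecessor. For each of the three systems we give a sound interpretation in which this run refutes the triple.

*The system $\mathsf{DL}$.* Interpret programs and formulas over $A$ inside $\mathfrak M$. Each defines an $\mathfrak M$-finite relation, so induction along $\mathfrak M$-finite runs validates the induction axiom. The other axioms and the rules are immediate.

*The system $\mathcal L^\Box$.* Restrict the concrete machine over $A$ to stacks of height at most $\ell$, where $\ell$ suffices to evaluate the expressions in $\alpha$. Delete the transitions that exceed this height. Take as programs all $\mathfrak M$-finite binary relations on configurations, with composition, union and closure computed in $\mathfrak M$. Of the operational axioms, only progress axioms fail. The whole model is $\mathfrak M$-finite, so $(AInd)$ holds for every formula.

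*The system $\mathcal L^-$.* Use the full concrete machine over $A$, with all $\mathfrak M$-finite stacks and runs. By the choice of $n$, every assertion defines a relation that is automatic in $\mathfrak M$, and hence $\Delta_1$. So $(AInd)$ holds for assertions, by $\Sigma_1$-induction along a run. The remaining axioms and the rules are again immediate. ∎

## 5 Conclusions and related work

For machine specifications, and for dynamic formulas on an SMC-like machine with progress axioms, we identified derivability with standard validity provable in $\mathsf{ACA}_0$. For finite specifications, transfinite induction supplies all the remaining valid assertions. Theorem 4.4 shows that treating programs as worlds, the distinctive choice of [14], increases deductive strength even for Hoare triples.

The closest characterizations we know are Leivant's. He matches first-order dynamic logic with second-order logic under comprehension for computational formulas [12], and Hoare logic with second-order logic under first-order comprehension [13]. The calculi treated there do not quantify over programs. Connections with Peano arithmetic are known when arithmetic is present from the start: in the data for Hoare logic [2], in a time sort for nonstandard dynamic logic [1], and in the axioms for transitive closure logic [6]. Here both the numbers and the sequences of data are derived, and the data need not be definably enumerable.

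Several ideas in the proofs are borrowed. Weak set theories with adjunction interpret arithmetic, by a result of Szmielew and Tarski [20], and in Lemma 3.4 nondeterministic choice plays the part of adjunction. Addressing by pushes and pops is familiar from polycyclic monoids. Definable forcing over arithmetic goes back to Feferman [8] and Simpson [18], and our use of it parallels Felgner's conservative addition of global choice [9]. Separation by a consistency statement is a standard application of Gödel's theorem.

For the underlying hybrid logic, soundness has been checked in Lean [16]. Chen and Roşu [5] prove that definedness is conservative over one-sorted matching logic without fixpoints. Corollary 3.11 gives such a result with sorts, nominals and loop induction, for assertions about machine specifications.

Our theorems do not cover conclusions that themselves quantify over programs, and they give no bound on the length of derivations. We also leave open the exact strength of $\mathcal L^\Box$ and $\mathcal L^-$.
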